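# The Worst-Case Cost of Consistency Cuts: Unconditional Deterministic Time Bounds with Exponent r + 1

Claude

*Autonomous unpublished manuscript*

**Abstract** A consistency cut of rank $r$ prunes a node of a search tree when its partial assignment is excluded by level $r$ of the reformulation and linearization technique (RLT). For $\ell$ clauses of at most three literals and fixed $r$, the lifted linear program has $O(\ell^{r+1})$ nonzeros. We show that, in the worst case, its verdict cannot be obtained deterministically much faster than it can be written down. For every fixed $r\ge1$, a deterministic word random access machine needs $\ell^{r+1}/\log^{O(1)}\ell$ steps to decide whether such a cut exists. No complexity assumption is used. For each $\varepsilon>0$ there is a $\delta>0$ such that $\ell^{r+1-\varepsilon}$ steps are still needed if the algorithm may also prune whatever $\ell^\delta$ levels of the Lasserre hierarchy prune. The bounds apply to a probing procedure that runs in time $O(\ell^{r+1})$, whose deterministic time exponent is therefore exactly $r+1$. For resolution width $w\ge3$ and strong $k$-consistency with $k\ge4$, we obtain the exponents $w-1$ and $k-2$, where about $w/12$ and $k/12$ were known.

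**Keywords** Cutting planes · Consistency · Reformulation and linearization technique · Probing · Time lower bounds

## 1 Introduction

Cutting planes can shorten a branch-and-bound search by exposing partial assignments that have no feasible completion. Davarnia, Rajabalizadeh and Hooker [10] turned this observation into a method. They lift a 0–1 constraint set by $r$ levels of the reformulation and linearization technique (RLT) and solve a cut-generating linear program (CGLP) that tries to exclude the partial assignment at the current node. In their experiments the resulting *consistency cuts* often remove most of the search tree.

The obstacle is cost. The lifted problem grows by a factor of about the number of variables at each level, and the experiments in [10] stop at $r=1$. That paper shows that a low RLT level can deliver consistency of a higher rank, and it ends by calling for cheaper ways to generate consistency cuts. There is reason to hope for them. The lifted problem is very regular, it is determined by a much smaller input, and pruning requires only one bit of information about it.

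We prove that this regularity cannot be exploited by deterministic algorithms in the worst case. Consider sets of $\ell$ clauses with at most three literals each, and fix $r\ge1$. On a deterministic word random access machine, and without any unproved hypothesis, the following hold.

1. Deciding whether a rank $r$ consistency cut exists requires $\ell^{r+1}/\log^{O(1)}\ell$ steps. This matches the size of the lifted problem up to a polylogarithmic factor. Even the first-level CGLP needs nearly quadratic time.
2. Allowing the algorithm to prune anything that $\ell^\delta$ Lasserre levels prune lowers the exponent by at most $\varepsilon$, if $\delta=\delta(r,\varepsilon)>0$ is small enough.
3. The same bounds hold for a probing procedure that is dominated by RLT and runs in time $O(\ell^{r+1})$. Its time exponent is thus determined exactly.
4. It takes $\ell^{r+1-\varepsilon}$ steps to predict whether rank $r$ cuts reduce the search tree to one node or leave at least $2^{\ell^\delta}$ leaves.

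All of these follow from Theorem 3.1, which also allows $r$ to grow as a small power of $\ell$.

Section 2 reviews earlier work, and Section 3 gives the definitions and states the theorem. Section 4 encodes a long computation in a short clause set that probing refutes if the computation accepts. Section 5 shows that high-level relaxations remain feasible otherwise. Section 6 combines the two halves and draws the consequences, and Section 7 concludes.

## 2 Related Work

LP-consistency was introduced in [9] and developed in [10], using the RLT of Sherali and Adams [21]. Probing is a standard preprocessing tool in integer programming [20]. The version studied here shares information between probes, as does bidirectional singleton arc consistency [6]. Järvisalo and Korhonen [15] give lower bounds for failed-literal detection under the strong exponential time hypothesis.

The use of the time hierarchy theorem to obtain polynomial lower bounds for pebble games goes back to Adachi, Iwata and Kasai [1]. Kolaitis and Panttaja [16] showed that the game behind strong $k$-consistency is complete for exponential time when $k$ is part of the input. The closest results to ours are those of Berkholz, for multitape Turing machines. He rules out time $O(\ell^{(k-2)/12-\varepsilon})$ for strong $k$-consistency with $k\ge15$ [5], and time $O(\ell^{(w-3)/12})$ for resolution width $w\ge15$ [4], where $\ell$ is the input size. We use his device of moving a game position through a formula one variable at a time.

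A recent preprint [19] proves an $n^{\Omega(k)}$ bound on random access machines for $k$-dimensional Weisfeiler–Leman equivalence of $n$-vertex graphs, for large $k$. That test interleaves with the RLT levels of the graph isomorphism formulation [3]. Our bound has the exponent of the lifted problem itself, begins at the first level, and tolerates a polynomial gap in the level.

The proof borrows several ideas. The simulation in Section 4.2 adapts the single-use memory and online routing of Heath, Kolesnikov and Ostrovsky [13] and Heath [12]. We give it in full because we need a particular local description. Section 5 uses bounded indistinguishability [7], interpolation at squares as in Špalek [22], polynomial extrapolation of moments as in Grigoriev [11], and Hoeffding's orthogonal decomposition [14].

## 3 Definitions and Background

### 3.1 RLT and consistency cuts

We identify functions of 0–1 variables with multilinear polynomials, and the literals $x_j$ and $\neg x_j$ with $x_j$ and $1-x_j$. The product of a set $T$ of literals is written $[T]$. For a clause $C$, let $g_C$ be the sum of its literals minus one, so that $g_C\ge0$ is its clausal inequality. Let $\varphi_C$ be the indicator that $C$ is violated. A clause is *short* if it has at most three literals.

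**Definition 3.1** A *level $r$ RLT solution* of a clause set $\mathcal C$ is a linear functional $L$ on polynomials of degree at most $r+1$ such that $L(1)=1$ and $L(g[T])\ge0$ whenever $|T|\le r$ and $g$ is a literal or equals $g_C$ for some $C\in\mathcal C$.

The values of $L$ on monomials are the usual RLT variables. Such an $L$ is nonnegative on every nonnegative function of at most $r+1$ variables. In particular, if $L(a)=1$ for a literal $a$, then $L$ remains a solution when the unit clause $a$ is added.

By duality, the CGLP of [10, Proposition 5.6] yields a rank $r$ consistency cut for the partial assignment $x_I=v_I$ exactly when no level $r$ solution has $L(x_i)=v_i$ for all $i\in I$.

### 3.2 Probing

**Definition 3.2** *Rank $r$ probing* builds a collection of sets of literals, called *nogoods*, which is initially empty. For a set $T$ of at most $r$ literals, let $\mathcal C[T]$ consist of $\mathcal C$, the unit clauses $t$ for $t\in T$, and the unit clauses $\neg b$ for which $T\cup\{b\}$ is a nogood. The following steps are repeated until nothing changes.

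- If unit resolution on $\mathcal C[T]$ derives $\neg a$, then $T\cup\{a\}$ becomes a nogood.
- If it derives the empty clause, then $T\cup\{a\}$ becomes a nogood for every literal $a$.

Probing *refutes* $\mathcal C$ if unit resolution eventually derives the empty clause from $\mathcal C[\emptyset]$.

**Example 3.1** Take the clauses $a\to b_1\vee b_2$, $c\to e_1\vee e_2$, and $\neg b_i\vee\neg e_j$ for $i,j\in\{1,2\}$. The LP relaxation admits $a=c=1$, with all other variables equal to $1/2$. Probing on $e_j$ finds the nogood $\{e_j,a\}$. Probing on $a$ then has $\neg e_1$ and $\neg e_2$ available and finds the nogood $\{a,c\}$.

**Proposition 3.1** *If rank $r$ probing refutes $\mathcal C$, then $\mathcal C$ has no level $r$ RLT solution. For fixed $r$ and $\ell$ short clauses, probing can be completed in $O(\ell^{r+1})$ steps.*

*Proof* Let $L$ be a solution. We show inductively that $L([U])=0$ for every nogood $U$. If $L([T])=0$, then $L([T]a)=0$ for every literal $a$. Otherwise the point with coordinates $L([T]x_j)/L([T])$ satisfies the LP relaxation of $\mathcal C[T]$. Unit resolution is sound for that relaxation. It therefore derives no empty clause, and it derives $\neg a$ only if $L([T]a)=0$. The case $T=\emptyset$ gives the first claim.

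For the second claim, maintain an incremental unit resolution process for each of the $O(\ell^r)$ sets $T$. Each process takes $O(\ell)$ steps in total, and each new nogood is reported to at most $r+2$ of them. □

### 3.3 Stronger relaxations and the main theorem

A *level $s$ Lasserre solution* [18] is a linear functional with $L(1)=1$, with $L(f^2)\ge0$ for $\deg f\le s+1$, and with $L(g_Cf^2)\ge0$ for $\deg f\le s$. It restricts to a level $s$ RLT solution, because $[T]^2=[T]$. We construct the following related object.

**Definition 3.3** A *degree $D$ pseudo-solution* of a set of short clauses is a linear functional $L$ on polynomials of degree at most $2D$ such that $L(1)=1$, $L(f^2)\ge0$ for $\deg f\le D$, and $L(\varphi_Cf)=0$ for every clause $C$ and $\deg f\le2D-3$.

The function $g_C+\varphi_C$ is nonnegative and depends on at most three variables, so it is the square of a cubic polynomial. A degree $D$ pseudo-solution therefore gives Lasserre and RLT solutions of level $D-3$.

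Our machines are deterministic random access machines. An instruction accesses a constant number of integer cells, directly or indirectly, and may branch or apply an operation from a fixed finite list. The list includes the usual arithmetic and bitwise operations, and each operation is computable in polynomial time. An *algorithm* is a program that receives $r$ and a set of $\ell$ short clauses and uses integers of $O(r\log\ell)$ bits. For fixed $r$ this is the standard word model. Logarithms have base two.

**Theorem 3.1** *There is a constant $c$ such that the following holds for every deterministic algorithm $\mathcal A$ and all sufficiently large $\ell$. Let $r\ge1$ and $r+3\le D\le\ell^{1/c}$ be integers. Then there is an infeasible set $\mathcal C$ of $\ell$ short clauses that satisfies exactly one of*

*(A) rank $r$ probing refutes $\mathcal C$,*

*(B) $\mathcal C$ has a degree $D$ pseudo-solution,*

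*and on which $\mathcal A$ does not report the correct alternative within*
$$\left(\frac{\ell}{(D\log\ell)^c}\right)^{r+1}$$
*steps.*

## 4 Encoding Computations in Nogoods

There are about $\ell^{r+1}$ possible nogoods. To reach that exponent, we must spend very few of them on each step of a computation. Throughout this section $k=r+1$.

### 4.1 Rule systems

**Definition 4.1** A *$k$-register rule system* consists of a finite set $Q$ of predicates, an alphabet $\Sigma$, a map $\iota:Q\to\{1,\dots,k\}$, and sets $\Delta_e(q,a)\subseteq Q\times\Sigma$ of size at most two, for $e\in\{1,2\}$, $q\in Q$ and $a\in\Sigma$. An *atom* is a tuple $(q;a_1,\dots,a_k)\in Q\times\Sigma^k$. Its *$e$-premises* are obtained by replacing the pair $(q,a_{\iota(q)})$ with an element of $\Delta_e(q,a_{\iota(q)})$. The *derivable* atoms form the least set that contains an atom whenever, for some $e$, it contains all of its $e$-premises.

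We store an $h$-bit number $\xi$ in the registers, with $|\Sigma|=2^{\lceil h/k\rceil}$. Call the following maps *local*: the identity, the flip of a specified bit, and $\xi\mapsto\xi-1\bmod2^h$.

With polynomially many auxiliary predicates, we may give a predicate many alternative rules and a rule many premises. We may also evaluate a premise at a local image of $\xi$, and condition a rule on specified bits of $\xi$. To see this, arrange alternatives and premises in binary trees. A bit test has no premises when the bit is correct, and is its own premise otherwise. A flip changes one register. A decrement is a chain of flips that starts at the lowest bit and stops after changing a 1 to a 0, or after the highest bit.

### 4.2 Simulating a random access machine

A program *accepts within budget $m$* if it accepts in at most $2^m$ steps using integers of at most $m^2$ bits.

**Proposition 4.1** *Let $2\le k\le m$, and let a program $\Pi$ and an input $w$ each have at most $m^2$ bits. In $2^{m/k}m^{O(1)}$ steps one can construct a $k$-register rule system with $|Q|\le m^{O(1)}$ and $|\Sigma|\le2^{m/k}m^{O(1)}$, together with a goal atom that is derivable if and only if $\Pi$ accepts $w$ within budget $m$.*

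*Proof* We proceed in four steps.

*Step 1: single-use memory.* Store the memory in a binary tree of depth $m^2$, in which a null pointer represents a subtree of zeros. Simulate $\Pi$ by a processor whose state $R_\theta$ at time $\theta$ has $m^{O(1)}$ bits. The state includes $\theta$, an acceptance flag, and a field for one tree node. A pointer to a node is the time of the state that holds it.

To access a cell, the processor fetches the nodes along its path and remembers the pointers that leave the path. It then emits a fresh copy of the path, from leaf to root, and keeps the new root pointer. It does this for reads as well as writes, so no node is fetched twice. It begins by loading $w$, and it idles once $\Pi$ halts or exceeds its budget.

It suffices to run for $\Theta=2^{h-1}$ steps, where $h=m+O(\log m)$. For $\theta<\Theta$, let $A(\theta)\le\theta$ be the time of the state fetched at step $\theta$. If nothing is fetched, put $A(\theta)=\Theta+\theta$ and regard the fetched string as zero. Then $A$ is injective and $A(\theta)$ can be read from $R_\theta$. A circuit of size $m^{O(1)}$ computes $R_{\theta+1}$ from $R_\theta$ and the fetched string.

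*Step 2: routing.* For $0\le j\le h$, place two steps in the same *$j$-class* if their values of $A$ have the same $j$ leading bits. Let $\rho_j(\theta)$ count the earlier steps in the $j$-class of $\theta$. Injectivity gives $\rho_j(\theta)<2^{h-j}$. Hence
$$p_j(\theta)=2^{h-j}\lfloor A(\theta)/2^{h-j}\rfloor+\rho_j(\theta)$$
is injective in $\theta$, with $p_0(\theta)=\theta$ and $p_h(\theta)=A(\theta)$.

For $j<h$, let $\kappa_j(\theta)$ be the $(j+1)$st leading bit of $A(\theta)$. For $0\le i\le h$, let $p_{j,i}(\theta)$ take its $i$ lowest bits from $p_{j+1}(\theta)$ and its other bits from $p_j(\theta)$.

For fixed $j$ and $i$, the pair $(\kappa_j(\theta),p_{j,i}(\theta))$ determines $\theta$. This is clear if $i\ge h-j$, since then $p_{j,i}=p_{j+1}$. Otherwise, two steps $\theta\ne\theta'$ with the same pair would lie in the same $(j+1)$-class and satisfy
$$0<|\rho_{j+1}(\theta)-\rho_{j+1}(\theta')|\le|\rho_j(\theta)-\rho_j(\theta')|<2^i.$$
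But the first difference is divisible by $2^i$, a contradiction.

The route can be computed online. If $\rho_j(\theta)=0$, then $\rho_{j+1}(\theta)=0$. Otherwise let $\theta^-<\theta$ be the step with $p_j(\theta^-)=p_j(\theta)-1$. Then
$$\rho_{j+1}(\theta)=\begin{cases}\rho_{j+1}(\theta^-)+1&\text{if }\kappa_j(\theta^-)=\kappa_j(\theta),\\ \rho_j(\theta)-\rho_{j+1}(\theta^-)-1&\text{otherwise.}\end{cases}\tag{4.1}$$

*Step 3: facts.* A *fact* is one of the following strings, padded to a common length. Here $0\le j<h$, $0\le i\le h$ and $\theta<\Theta$, and there is also a state fact for $\theta=\Theta$.

| Tag | Location | Content |
|---|---|---|
| state | $\theta$ | $R_\theta$ |
| (request, $j,i,\kappa_j(\theta)$) | $p_{j,i}(\theta)$ | $R_\theta,\ p_0(\theta),\dots,p_{j+1}(\theta)$ |
| (reply, $j,i,\kappa_j(\theta)$) | $p_{j,i}(\theta)$ | $R_\theta,\ p_0(\theta),\dots,p_h(\theta)$, the fetched string |

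By Step 2, a tag and a location identify at most one fact. Order the facts by $\theta$. Within a step, list the state, then the requests in increasing lexicographic order of $(j,i)$, and then the replies in decreasing order.

Every fact after the first is computed from its predecessor and at most one earlier *helper*. A helper is needed in two cases:

- Request $(j,0)$ with $\rho_j(\theta)>0$ uses request $(j,0)$ at location $p_j(\theta)-1$, through (4.1).
- The first reply uses the state at location $A(\theta)$, if $A(\theta)\le\theta$.

These descriptions identify the helper uniquely. The locations of the predecessor and the helper are local images of the location of the new fact.

There is thus a circuit $\Psi$ of size $m^{O(1)}$ that acts on two facts $F_1,F_2$ as follows. It outputs the successor of $F_1$ if there is one and if either no helper is needed or $F_2$ is the required helper. Otherwise it reports failure.

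*Step 4: rules.* An *option* $o=(\tau_1,\nu_1,\tau_2,\nu_2)$ consists of two tags and two local maps. At $\xi$, it designates the facts $F_1,F_2$ with tags $\tau_1,\tau_2$ and locations $\nu_1(\xi),\nu_2(\xi)$, if they exist. We use three kinds of predicates.

- $\mathrm{Val}[\tau,\beta,\gamma](\xi)$ says that a fact with tag $\tau$ and location $\xi$ exists and has bit $\beta$ equal to $\gamma$.
- $\mathrm{Gate}[o,g,\gamma](\xi)$ says that, if both designated facts exist, gate $g$ of $\Psi(F_1,F_2)$ has value $\gamma$.
- $\mathrm{Ok}[o](\xi)$ says that both facts exist and $\Psi$ outputs a fact with location $\xi$.

Gate atoms follow from Val atoms at the inputs of $\Psi$, and from truth tables at the other gates. An Ok atom follows from one Val atom for each designated fact, together with Gate atoms showing that $\Psi$ succeeds and that each bit of the output location equals the corresponding bit of $\xi$. A Val atom follows from an Ok atom and the Gate atoms, for the same option, that spell the tag $\tau$ and give bit $\beta$ the value $\gamma$. The Val atoms of the first fact follow from the test $\xi=0$.

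These rules have the form permitted in Section 4.1. They are sound for the stated meanings, and induction along the list of facts shows that every true Val atom is derivable. There are $m^{O(1)}$ predicates, and each entry of $\Delta_e$ is computed in $m^{O(1)}$ steps. The goal says that the acceptance flag is set in the state at location $\Theta$. □

### 4.3 The clause set

Fix a rule system with goal $(q_0;a^*_1,\dots,a^*_k)$ and an integer $D\ge r+3$. Put $d=6D$ and $M=M(2d)$, where the function $M(s)=O(s^{10})$ is specified in the proof of Proposition 5.1.

First add predicates $q^1,\dots,q^{M+1}$ with $\iota(q^t)=1$ and $\Delta_e(q^t,a)=\{(q^{t+1},a)\}$, where $q^{M+2}=q_0$. Replace the goal by $(q^1;a^*_1,\dots,a^*_k)$. This does not affect its derivability.

The clauses describe $M$ *slots*, numbered from 0, that hold underivable atoms. Variable $X(v,q,i,a)$ says that slot $v$ holds an atom with predicate $q$ and $i$th register $a$. Variables $P(v,w,q,q')$ and $Y(v,w,q,q',a)$ link slot $v$ to slot $w$. There is one further variable $z$. For all values of the indices we impose

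$$X(v,q,\iota(q),a)\to\bigvee_w\ \bigvee_{(q',a')\in\Delta_e(q,a)}Y(v,w,q,q',a'),\tag{4.2a}$$
$$Y(v,w,q,q',a)\to P(v,w,q,q'),\tag{4.2b}$$
$$Y(v,w,q,q',a)\to X(w,q',\iota(q),a),\tag{4.2c}$$
$$X(v,q,j,a)\wedge P(v,w,q,q')\to X(w,q',j,a)\qquad(j\ne\iota(q)),\tag{4.2d}$$
$$z,\qquad z\to X(0,q^1,i,a^*_i),\tag{4.2e}$$
$$\neg X(v,q,1,a^*_1)\vee\neg X(v,q',1,a^*_1)\qquad(q\ne q').\tag{4.2f}$$

Each variable and each clause is indexed by at most one register value. This keeps the size linear in $|\Sigma|$.

A clause (4.2a) is either a unit clause or a *long* clause $a\to b_1\vee\dots\vee b_{J-1}$ with $d+2\le J\le2M+1$. Put $K=d+1$. For each long clause, introduce private variables $u(i,w,j)$, with $1\le i\le K$ and $1\le w,j\le J$, and replace the clause by

$$a\to u(K,1,1),\tag{4.3a}$$
$$u(i,w,j)\to u(i-1,j,1)\vee u(i,w,j+1).\tag{4.3b}$$

Here $u(0,j,1)$ means $b_j$ for $j<J$, while $u(0,J,1)$ and $u(i,w,J+1)$ are false and are omitted. Call the resulting set of short clauses $\mathcal C$. Its size and construction time are at most $|\Sigma|(k|Q|D)^{O(1)}$.

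**Proposition 4.2** *The set $\mathcal C$ is infeasible. If the goal is derivable, then rank $r$ probing refutes $\mathcal C$, and $\mathcal C$ has a resolution refutation whose clauses have at most $r+2$ literals.*

*Proof* If all the $b_j$ are false, (4.3) forces every $u(i,w,j)$, and then $a$, to be false. A solution of $\mathcal C$ therefore satisfies (4.2). By (4.2a), (4.2c) and (4.2e), for each $t\le M+1$ some slot $v$ has $X(v,q^t,1,a_1^*)=1$. As there are only $M$ slots, this contradicts (4.2f).

For $|T|\le r$, probing obeys two rules.

- (R1) If $a\to\bigvee_{b\in B}b$ belongs to $\mathcal C$ and every $T\cup\{b\}$ with $b\in B$ is a nogood, then so is $T\cup\{a\}$.
- (R2) If $y\to p$ and $a\wedge p\to b$ belong to $\mathcal C$, $y\in T$, and $T\cup\{b\}$ is a nogood, then so is $T\cup\{a\}$.

Rule (R1) extends to the long clauses, by applying it to (4.3b) in order of increasing $i$ and decreasing $j$, and then to (4.3a).

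We claim that $\{X(v,q,j,a_j):1\le j\le k\}$ is a nogood for every slot $v$ and every derivable atom $(q;a_1,\dots,a_k)$. Suppose that the claim holds for all $e$-premises of the atom, and put $i=\iota(q)$. Fix a slot $w$ and a pair $(q',a')\in\Delta_e(q,a_i)$, and take the nogood of that premise in slot $w$.

By (R1) and (4.2c), we may replace $X(w,q',i,a')$ with $Y(v,w,q,q',a')$. By (R2), (4.2b) and (4.2d), we may then replace each remaining $X(w,q',j,a_j)$ with $X(v,q,j,a_j)$. Since $w$ and $(q',a')$ were arbitrary, (R1) applied to (4.2a) proves the claim.

Now take the nogood of the goal in slot 0 and replace its members by $z$, one at a time. This gives the nogood $\{z\}$ and a refutation.

Finally, read each nogood as the clause that forbids it. An application of (R1) to a short clause, or of (R2), takes at most two resolution steps and a weakening, with clauses of at most $r+2$ literals. Weakenings can be eliminated without lengthening any clause. □

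## 5 Feasibility of High-Level Relaxations

If the goal is underivable, the only reason that $\mathcal C$ is infeasible is the shortage of slots. We show that relaxations of degree $D$ cannot detect this shortage.

### 5.1 Local satisfiability

**Definition 5.1** A clause set is *$d$-locally satisfiable* if there is a distribution $\mu$ on 0–1 assignments with the following property. For every set $S$ of at most $d$ clauses, some distribution $\mu_S$ on the assignments satisfying $S$ has the same marginals as $\mu$ on every $d$ variables.

The essential feature of the next result is that the number of slots does not depend on $|W|$.

**Proposition 5.1** *For every $s\ge1$ there is an integer $M(s)=O(s^{10})$ with the following property. Let $W$ be a finite set, $c_0\in W$, and $\sigma_1,\sigma_2:W\to W$. Consider arrays of $M(s)$ slots in which slot 0 holds $c_0$ and every other slot $v$ is blank or holds some $c_v\in W$. There is a distribution on these arrays such that, for any list of at most $s$ pairs $(v_i,e_i)$, some distribution with the same marginals on every $s$ slots satisfies the following with probability one: for each $i$, slot $v_i$ is blank or some slot holds $\sigma_{e_i}(c_{v_i})$.*

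*Proof* Put $H=2s(s+1)$, $\Lambda=72H^3$ and $M(s)=1+H\Lambda s^2$. Slot 0 forms bank 0. Divide the other slots into banks $1,\dots,H$ of size $\Lambda s^2$, and divide these banks into $2s$ groups of $s+1$.

A *state* $\omega$ gives each bank $b\ge1$ a label $t_b\in W$ and a count $n_b\in\{0,1\}\cup\{\Lambda j^2:1\le j\le s\}$. We set $t_0=c_0$. A state generates an array by placing $t_b$ in $n_b$ uniformly chosen slots of bank $b$, independently for each bank, and leaving the other slots blank.

A *test function* is the conditional expectation, given the state, of a function of $s$ slots. It involves at most $s$ banks, is a polynomial of degree at most $s$ in each count, and does not depend on $t_b$ when $n_b=0$. We define a distribution on states and then modify it without changing the integral of any test function.

*The base distribution.* Consider the Markov chain on labels that chooses $b\in\{1,\dots,H\}$, $u\in\{0,\dots,H\}\setminus\{b\}$ and $e\in\{1,2\}$ uniformly, and replaces $t_b$ by $\sigma_e(t_u)$. Let $\pi$ be a stationary distribution. Write $t[b\leftarrow c]$ for $t$ with its $b$th label replaced by $c$. Stationarity gives
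$$\sum_{c\in W}\pi(t[b\leftarrow c])\le2H^2\pi(t)\qquad\text{whenever }t_b=\sigma_e(t_u),\ u\ne b.\tag{5.1}$$

Draw the labels from $\pi$. Draw the counts independently of the labels and of each other, with $\Pr[n_b=\Lambda j^2]=1/(6j^2)$ for $1\le j\le s$ and $n_b=0$ otherwise. Call this distribution $\mu_0$, and note that $p=\Pr[n_b>0]\le1/3$.

Now fix the pairs $(v_i,e_i)$, and let $u_i$ be the bank of $v_i$. Choose distinct groups $G_i$ that contain none of the banks $u_1,u_2,\dots$. Put $\gamma_i=\sigma_{e_i}(t_{u_i})$. A state is *$i$-good* if some $b\in G_i$ has $t_b=\gamma_i$ and $n_b>0$. It suffices to move all the mass to states that are $i$-good for every $i$.

*Making room.* Let $\chi(n)=1$ for $n>0$ and $\chi(0)=-p/(1-p)$, so that $\chi(n_b)$ has mean zero. Put $\psi_i=1$ if some label in $G_i$ equals $\gamma_i$, and otherwise put
$$\psi_i=1-\prod_{b\in G_i}\chi(n_b).$$
Then $0\le\psi_i\le3/2$. Let $\mu_1=\mu_0\prod_i\psi_i$.

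A test function omits a bank from each group. Fixing the labels and expanding the product therefore shows that it has the same integral under $\mu_1$ as under $\mu_0$. Moreover, for each $i$, every state in the support of $\mu_1$ is $i$-good or has an empty bank in $G_i$.

*Inserting the missing labels.* For every polynomial $f$ of degree at most $s$, Lagrange interpolation gives
$$f(0)=\alpha_0f(1)+\sum_{j=1}^s\alpha_jf(\Lambda j^2),\tag{5.2}$$
where
$$\alpha_0=\prod_{j=1}^s\frac{\Lambda j^2}{\Lambda j^2-1}>0,\qquad|\alpha_j|=\frac1{\Lambda j^2-1}\cdot\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le\frac4{\Lambda j^2}.$$

Define linear operators $P_i$ and $E_i$ on signed measures by their action on point masses $\delta_\omega$. If $\omega$ is $i$-good or has no empty bank in $G_i$, put $P_i\delta_\omega=\delta_\omega$ and $E_i\delta_\omega=0$. Otherwise, let $\omega^{(n)}$ be obtained by giving the first empty bank of $G_i$ the label $\gamma_i$ and the count $n$, and put
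$$P_i\delta_\omega=\alpha_0\delta_{\omega^{(1)}},\qquad E_i\delta_\omega=\sum_{j=1}^s\alpha_j\delta_{\omega^{(\Lambda j^2)}}.$$

By (5.2), $P_i+E_i$ preserves the integrals of test functions. Operators with different indices commute, because each reads only its own group and $t_{u_i}$, and changes only its own group. Also $P_iE_i=E_i$. Hence
$$\mu_2=\prod_i(P_i+E_i)\,\mu_1=\Big(\prod_iP_i\Big)\prod_i(I+E_i)\,\mu_1$$
has the required integrals, has total mass one, and is supported on states that are good for every $i$.

*Nonnegativity.* Let $|E_i|$ be defined as $E_i$, with coefficients $|\alpha_j|$. A state $\omega$ receives mass under $|E_i|$ only through a bank $b\in G_i$ with $t_b=\gamma_i$ and $n_b=\Lambda j^2$ for some $j$. The sources differ from $\omega$ only in that bank, where they have count zero and an arbitrary label.

We have $\psi_i(\omega)=1$, and the other factors $\psi_{i'}$ agree at $\omega$ and at the sources. By (5.1), the total $\mu_1$-mass of the sources is at most $2H^2\cdot6j^2\cdot\frac32\,\mu_1(\omega)$. Multiplying by $|\alpha_j|$ and summing over $b\in G_i$ gives the pointwise bound
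$$|E_i|\,\mu_1\le\frac{72H^2(s+1)}{\Lambda}\,\mu_1=\frac{\mu_1}{2s}.$$
Iterating this bound in each term of the expanded product, we obtain
$$\prod_i(I+E_i)\,\mu_1\ge\Big(2-\big(1+\tfrac1{2s}\big)^s\Big)\mu_1\ge0.$$
The operators $P_i$ preserve nonnegativity, so $\mu_2$ is a probability distribution. □

**Corollary 5.1** *If the goal is underivable, then the clause set (4.2) is $d$-locally satisfiable.*

*Proof* Let $W$ be the set of underivable atoms and $c_0$ the goal. Every $c\in W$ has an underivable $e$-premise $\sigma_e(c)$ for each $e$. Apply Proposition 5.1 with $s=2d$, and turn an array into an assignment as follows.

Set $z=1$ and give the variables $X$ their intended meaning. Set $P(v,w,q,q')=1$ exactly when slots $v$ and $w$ hold atoms with predicates $q$ and $q'$ that agree in every register other than $\iota(q)$. Set $Y(v,w,q,q',a)=P(v,w,q,q')\,X(w,q',\iota(q),a)$.

Clauses (4.2b)–(4.2f) always hold. A clause (4.2a) holds if slot $v$ is blank or some slot holds $\sigma_e(c_v)$. Any $d$ variables depend on at most $2d$ slots, so the marginals agree as required. □

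### 5.2 From local satisfiability to pseudo-solutions

**Proposition 5.2** *If (4.2) is $d$-locally satisfiable, where $d=6D$, then $\mathcal C$ has a degree $D$ pseudo-solution.*

*Proof* Let $x$ denote the variables of (4.2), and let $\mu$ and $\mu_S$ be as in Definition 5.1.

*Interpreting the new variables.* Give each long clause $a\to b_1\vee\dots\vee b_{J-1}$ its own permutations $\pi_1,\dots,\pi_K$ of $\{1,\dots,J\}$. Define its *marks* by
$$\lambda(0,j)=b_j\ \ (j<J),\qquad\lambda(0,J)=1-a,\qquad\lambda(i,w)=\lambda(i-1,\pi_i(w)).$$
Substitute
$$u(i,w,j)=a\cdot\lambda(i,w)\cdot\mathbf 1[\pi_i(w)\ge j],$$
and write $\hat f$ for the image of a polynomial $f$.

Clause (4.3b) now holds identically. Indeed, suppose that $u(i,w,j)=1$. If $\pi_i(w)>j$, the second disjunct holds. If $\pi_i(w)=j$, then $a=\lambda(i-1,j)=1$, so the first disjunct is present and holds. Clause (4.3a) holds whenever $\lambda(K,1)=1$.

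Let $V_t$ be the span of products of at most $t$ factors, each of which is a variable of $x$, a mark, or a function of a single permutation. Thus $\hat f\in V_{3\deg f}$. For fixed permutations, a member of $V_t$ has degree at most $t$ in $x$.

Let $U$ be the set of assignments $x$ with at most $d$ zeros. Every $x\in U$ satisfies all long clauses, and a polynomial of degree at most $d$ is determined by its values on $U$. An identity in $V_d$ therefore holds everywhere once it holds for $x\in U$.

*Averaging over one clause.* Suppose that $x$ satisfies a long clause $G$. For $f\in V_t$ with $t\le d$, let $\mathsf E_Gf$ be the average of $f$ over uniform independent permutations of $G$, conditioned on $\lambda(K,1)=1$. We claim that $\mathsf E_Gf$ agrees, at all such $x$, with a member of $V_t$.

It suffices to treat one product. Since $K>t$, some $\pi_{i^*}$ is not the argument of any single-permutation factor. Fix the other permutations of $G$. The marks below level $i^*$ are then fixed literals. The remaining marks, including $\lambda(K,1)$, have the form $\lambda(0,\tau(w))$, where $w$ is fixed and $\tau=\pi_1\circ\dots\circ\pi_{i^*}$ is uniform.

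Put $N=\sum_j\lambda(0,j)\ge1$. The conditioning event has probability $N/J$ whatever the other permutations are, so they remain uniform. Suppose that the remaining marks in our product use $n$ distinct indices $w$ other than that of $\lambda(K,1)$. The conditional expectation of their product is
$$\prod_{y=1}^{n}\frac{N-y}{J-y}.$$
This is a polynomial of degree at most $n$ in $x$, which proves the claim.

We may therefore regard $\mathsf E_G$ as a linear operator on $V_d$ that preserves each $V_t$. These operators commute, because they do so on $U$. Let $\mathsf E$ be their product over all long clauses, and define
$$L(f)=\mathbb E_{x\sim\mu}\big[(\mathsf E\hat f)(x)\big]\qquad(\deg f\le2D).$$
Clearly $L(1)=1$.

*The clause conditions.* Let $\deg f\le2D-3$. For a clause $C$ in (4.3), the polynomial $\mathsf E(\hat\varphi_C\hat f)$ vanishes on $U$ and hence everywhere. For a short clause $C$ of (4.2), it equals $\varphi_C\,\mathsf E\hat f$. Such a clause holds with probability one under $\mu$, because $\mu$ and $\mu_{\{C\}}$ have the same marginal on its variables. In both cases $L(\varphi_Cf)=0$.

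*Positivity.* Let $\deg f\le D$. For a set $S$ of long clauses, put
$$f_S=\prod_{G\in S}(I-\mathsf E_G)\prod_{G\notin S}\mathsf E_G\,\hat f\ \in V_{3D}.$$
For $x\in U$, these are the orthogonal components of $\hat f$ with respect to the independent blocks of permutations. In particular, $f_S$ depends only on $x$ and the permutations of $S$. It vanishes if $|S|>3D$, because each product in $\hat f$ involves at most $3D$ blocks. Orthogonality gives
$$\mathsf E(\hat f^{\,2})=\sum_{|S|\le3D}F_S,\qquad F_S=\Big(\prod_{G\in S}\mathsf E_G\Big)(f_S^2).$$
These statements hold on $U$ and hence for all $x$.

Each $F_S$ is a polynomial of degree at most $d$ in $x$. At every $x$ that satisfies $S$, it is a genuine average of squares. Consequently $\mathbb E_\mu F_S=\mathbb E_{\mu_S}F_S\ge0$, and so $L(f^2)\ge0$. □

## 6 The Cost of Consistency

### 6.1 Proof of the main theorem

*Proof of Theorem 3.1* Alternatives (A) and (B) exclude each other by Proposition 3.1, since $D-3\ge r$.

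Put $k=r+1$. By Sections 4 and 5, there is a constant $c_1\ge1$ with the following property. Given $\Pi$, $w$ and $m$ as in Proposition 4.1, one can build an infeasible set of short clauses that satisfies (A) if $\Pi$ accepts $w$ within budget $m$, and (B) otherwise. Its size and construction time are at most $2^{m/k}(mD)^{c_1}$. Padding with negative unit clauses on new variables preserves both alternatives.

Take $c=16c_1$ and
$$m=\left\lfloor k\log\frac{\ell}{(D^2\log\ell)^{c_1}}\right\rfloor.$$
Since $m\le D\log\ell$, we have $2^{m/k}(mD)^{c_1}\le\ell$. For large $\ell$ we also have $m\ge\frac34k\log\ell$, so that $m\ge k$ and $2^m\ge\ell^{3/2}$. The number of steps in the theorem is at most $2^{m+1}/\log\ell$.

Let $\Pi_0$ be the following program. On input $w=(\Pi,r,D,\ell,m)$, it builds the clause set for $\Pi$, $w$ and $m$, pads it to $\ell$ clauses, and runs $\mathcal A$ on it. It accepts exactly when $\mathcal A$ reports (B).

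Run $\Pi_0$ on $w=(\Pi_0,r,D,\ell,m)$, which has $O(\log\ell)$ bits. Suppose that $\mathcal A$ answers correctly within the stated number of steps. Then $\Pi_0$ halts in $O(\ell+2^m/\log\ell)$ steps and uses integers of $O(m)$ bits. For large $\ell$ it therefore stays within budget $m$.

If $\Pi_0$ accepts, the clause set satisfies (A), although $\mathcal A$ reported (B). If $\Pi_0$ rejects, the clause set satisfies (B), although $\mathcal A$ did not report it. Both cases contradict the correctness of the answer. □

### 6.2 Consequences for cuts and search trees

In this subsection and the next, the parameters $r$, $w$, $k$ and $\varepsilon$ are fixed. Each lower bound applies to the worst case over sets of $\ell$ short clauses, for every deterministic algorithm and all sufficiently large $\ell$.

**Corollary 6.1** *For every $r\ge1$, each of the following tasks requires $\ell^{r+1}/\log^{O(1)}\ell$ steps:*

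*(i) deciding whether rank $r$ probing refutes a clause set;*

*(ii) deciding feasibility of its level $r$ RLT or Lasserre relaxation;*

*(iii) deciding whether a rank $r$ consistency cut excludes a given partial assignment, even if it fixes one variable and the origin satisfies the clause set.*

*Task (i) can be performed in $O(\ell^{r+1})$ steps.*

*Proof* Take $D=r+3$. Each test in (i) and (ii) distinguishes (A) from (B), and Proposition 3.1 gives the upper bound. For (iii), delete the unit clause $z$ from the constructed set. Every remaining clause has a negative literal, so the origin is feasible. By Section 3.1, a consistency cut excludes $z=1$ exactly when the original set has no level $r$ RLT solution. □

One might hope to do better with a different family of cuts that happens to dominate RLT. The next result excludes this over a wide range of strengths.

**Corollary 6.2** *For every $r\ge1$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Suppose that a test declares infeasible every clause set refuted by rank $r$ probing, and no clause set that has a level $\lfloor\ell^\delta\rfloor$ Lasserre solution. Then it requires $\ell^{r+1-\varepsilon}$ steps.*

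*Proof* Apply Theorem 3.1 with $D=\lceil\ell^\delta\rceil+r+3$, where $0<\delta<\min\{1,\varepsilon\}/(c(r+1))$. □

Predicting the effect of the cuts on tree size is equally expensive. Consider trees that branch on variables and prune a node when its level $r$ RLT relaxation is infeasible.

**Corollary 6.3** *With $r$, $\varepsilon$ and $\delta$ as above, it requires $\ell^{r+1-\varepsilon}$ steps to distinguish infeasible clause sets that have a one-node tree from those for which every complete tree has at least $2^{\ell^\delta}$ leaves.*

*Proof* In case (A) the root is pruned. For case (B), we show by induction on the tree that a node with a level $t\ge r$ solution $L$ has at least $2^{t-r+1}$ leaves below it.

Such a node is not pruned. Let it branch on $x_j$. If $L(x_j)\in\{0,1\}$, then $L$ is a solution at one child, and induction applies. Otherwise the functionals $f\mapsto L(af)/L(a)$, for $a=x_j$ and $a=\neg x_j$, are level $t-1$ solutions at the two children. Each child then contributes at least $2^{t-r}$ leaves, trivially so if $t=r$.

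Now take $t=D-3$, with $D$ as in the preceding proof. □

### 6.3 Consequences for classical consistency

The *width* of a resolution refutation is the length of its longest clause. For short clauses and $k\ge4$, strong $k$-consistency can be established, in the sense of [17], exactly when there is no refutation of width at most $k-1$ [2, 17].

**Corollary 6.4** *For $w\ge3$, deciding whether a refutation of width at most $w$ exists requires $\ell^{w-1}/\log^{O(1)}\ell$ steps. For $k\ge4$, deciding whether strong $k$-consistency can be established requires $\ell^{k-2}/\log^{O(1)}\ell$ steps.*

*Proof* Take $r=w-2$ and $D=w+1$. In case (A), the constructed set has a refutation of width at most $w$, by Proposition 4.2.

In case (B), let $L$ be the pseudo-solution. It is nonnegative on nonnegative functions of at most $w+1$ variables. If $C$ is a resolvent of $C_1$ and $C_2$ with at most $w$ literals, then $0\le\varphi_C\le\varphi_{C_1}+\varphi_{C_2}$, and these functions involve at most $w+1$ variables. By induction, $L(\varphi_C)=0$ for every clause derivable in width $w$. The empty clause has $\varphi_C=1$ and so is not derivable. The second statement is the case $w=k-1$. □

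Strong $k$-consistency for these instances can be decided in $O(\ell^k)$ steps [8]. Its deterministic time exponent thus lies between $k-2$ and $k$.

## 7 Conclusion

In the worst case, a deterministic algorithm cannot obtain the verdict of a rank $r$ consistency cut much faster than it can write down the lifted problem. The difficulty is already present in the propagation of nogoods, where the exponent $r+1$ is exact. For RLT itself we match the size of the linear program rather than the running time of a known algorithm. A larger exponent would imply that sparse linear programming cannot be done in almost linear time.

The results concern exact feasibility and deterministic algorithms, and they say nothing about typical instances. They also do not cover a test that may use any valid argument for infeasibility. Extending them to all such tests, for every $r$, would imply $\mathrm P\ne\mathrm{NP}$.

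They do, however, narrow the search for cheaper cuts proposed in [10]. A deterministic test that saves a polynomial factor on all instances must either miss some nodes that rank $r$ probing prunes, or prune some nodes that survive $\ell^\delta$ levels of the Lasserre hierarchy.
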